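# The Optimal Resilience Frontier for Bi-Criteria Submodular Cover with Two Inexact Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well a submodular cost can be minimized under a submodular coverage requirement when both functions are evaluated with worst-case errors. The two errors cannot be controlled separately. Suppose additive errors $\epsilon_f$ and $\epsilon_g$ raise the cost by $\delta_f\epsilon_f$ and lower the coverage by $\delta_g\epsilon_g$. Then every polynomial-query algorithm on $n$ elements has $\delta_f\delta_g=\tilde\Omega(n)$, and a polynomial-time algorithm attains this trade-off. Under relative errors $\eta_f$ and $\eta_g$, the best cost ratio at a fixed coverage fraction is
$$\tilde\Theta\big(\min\{n,\ \sqrt n+n\eta_f+n\eta_g+n^2\eta_f\eta_g^2\}\big).$$
Both results come from one analysis, which covers mixed errors and every cost curvature. The algorithm extends to any number of criteria without loss. Under stochastic bandit feedback, it gives regret and cumulative constraint violation logarithmic in the horizon.

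## 1 Introduction

Sensor placement, seed selection in social networks and data summarization all ask for a cheap set that achieves a required utility. A standard model is Submodular Cost Submodular Cover (SCSC): minimize $f(S)$ subject to $g(S)\ge\kappa$, where $f$ and $g$ are monotone and submodular. Submodular Cover (SC) is the case of linear $f$. An $(\alpha,\beta)$ bi-criteria algorithm pays at most $\alpha$ times the optimal cost and achieves utility $\beta\kappa$.

The values of $f$ and $g$ usually come from measurements or fitted models. Aggarwal, Jain, Pokhriyal and Quinn (2026) therefore introduced $(\alpha,\beta,\delta,N)$-*resilience*: the algorithm makes $N$ oracle calls, and errors of size $\epsilon$ weaken each guarantee by at most $\delta\epsilon$. They showed that resilience yields $\tilde O(T^{2/3})$ regret and cumulative constraint violation (CCV) in combinatorial multi-armed bandits (CMAB), and they verified it for existing greedy algorithms.

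Their motivation is that errors in the two criteria can compound. However, their results for SC and SCSC treat the cost as exact, and their values of $\delta$ depend on instance parameters that can be arbitrarily bad. They leave the design of algorithms for resilience to future work. This leads to the question we study:

> *Which resilience parameters can any algorithm achieve, and how exactly do the errors in the two oracles compound?*

We answer this question for SC and SCSC. The answer is governed by one parameter $L\ge1$, which measures how much the algorithm overbuys. Overbuying smooths the utility oracle and reduces $\delta_g$ to about $\sqrt{n/L}$. It also increases exposure to errors in the cost oracle. We show that no algorithm avoids this exchange.

Our contributions are as follows.

1. **The resilience frontier.** For every fixed $\beta\in[1/2,1)$ and every curvature, we characterize the achievable $(\alpha,\delta_f,\delta_g)$ under mixed additive and relative errors (Theorem 2). The upper bound runs in polynomial time. The lower bound is the same formula with $n$ replaced by $n/\log N$.

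2. **Compounding of relative errors.** The optimal ratio contains the cross term $n^2\eta_f\eta_g^2$ (Theorem 3). Relative error $n^{-1/3}$ in either oracle alone permits ratio $O(n^{2/3})$. The same error in both forces the trivial ratio $\tilde\Omega(n)$.

3. **Composition of criteria.** We turn each inexact oracle into a separation procedure for the unknown optimum. Any number of costs and utilities can then be combined with unchanged guarantees (Theorem 4).

4. **Logarithmic regret and CCV.** Resilience to mixed errors gives $O(\log T)$ regret and CCV, with no gap assumption (Theorem 5). For SC, this holds against the benchmark for which Aggarwal et al. (2026) obtain $\tilde O(T^{2/3})$.

## 2 Related Work

**Table 1.** Optimal parameters, up to logarithmic factors, for fixed $\beta$ and a prescribed $\delta_g\ge4$. Here $L_n=1+n/\delta_g^2$ and $K_n=\min\{n,\sqrt{nL_n}+\eta nL_n\}$. The two entries of each row are attained together.

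| Cost $f$ | Error in $f$ | Optimal $\alpha$ | Optimal $\delta_f$ |
|---|---|---|---|
| Linear (SC) | additive | $1+n/\delta_g^2$ | $\sqrt n+n/\delta_g$ |
| Submodular (SCSC) | additive | $\sqrt n+n/\delta_g$ | $\sqrt n+n/\delta_g$ |
| Curvature at most $\rho$ | additive and relative $\eta$ | $\min\{\rho L_n,K_n\}$ | $K_n$ |

### 2.1 Offline Bi-Criteria Submodular Cover

Greedy algorithms for SC go back to Wolsey (1982), and Goyal et al. (2013) give a bi-criteria analysis. For SCSC with exact oracles, Iyer and Bilmes (2013) obtain ratio $\tilde O(\sqrt n)$ and show that the exponent is optimal.

The closest works to ours are Crawford et al. (2019) and Aggarwal et al. (2026). The first analyzes greedy for SCSC with an inexact utility, assuming the error is small compared with every greedy gain. The second proves resilience for SC with $\alpha=1+\ln(\kappa/\omega)$, $\beta=1-\omega/\kappa$ and $\delta=(3+6n)c_{\max}f_{\max}/(\omega c_{\min})$, provided $\epsilon\le\omega c_{\min}/(4nc_{\max})$. Here $c_{\min}$ and $c_{\max}$ are the extreme element costs, and $f_{\max}$ bounds $f$. Neither work gives a lower bound on resilience.

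### 2.2 Single-Objective Optimization with Inexact Oracles

For maximization under a cardinality bound $k$, Horel and Singer (2016) show that greedy tolerates relative error of order $1/k$. Error $n^{-1/2+c}$ rules out constant ratios for every fixed $c>0$; see also Hassidim and Singer (2017). Aggarwal (2026) obtains additive loss $O(k\epsilon)$ over matroids of rank $k$.

Our lower bounds use the hidden-set method of the first two papers, together with the truncated costs of Svitkina and Fleischer (2011) and Goemans et al. (2009). The interaction terms arise from hiding the same set in both oracles.

### 2.3 CMAB with Bandit Feedback

Nie et al. (2023) introduced the single-objective reduction from robust offline algorithms to stochastic CMAB. Quinn and Aggarwal (2026) show, for maximization, that slack in the approximation factor can make regret independent of the horizon. Our online result also uses slack. It must additionally handle an unknown optimal cost, which may be arbitrarily close to zero.

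### 2.4 Techniques from Earlier Work

We use the multilinear extension (Calinescu et al., 2011). The exponential weight in our utility direction comes from non-oblivious search (Filmus and Ward, 2014; Zhang et al., 2022). Our cost direction consists of the prices of Aumann and Shapley (1974), and the search is the relaxation method of Agmon (1954). Square-root amplification of errors, and its control by a logarithmic barrier, are known for misspecified linear and contextual bandits (Lattimore et al., 2020; Foster et al., 2020).

## 3 Resilience with Two Inexact Oracles

Let $|\Omega|=n\ge2$. The functions $f,g:2^\Omega\to\mathbb R_{\ge0}$ are monotone, submodular and zero at $\emptyset$, and $0<\kappa\le g(\Omega)$. Let $\mathrm{OPT}$ minimize $f(S)$ subject to $g(S)\ge\kappa$. Write $f(i)=f(\{i\})$ and $f(i\mid S)=f(S\cup\{i\})-f(S)$.

The cost has *curvature* at most $\rho$ if $\sum_{i\in S}f(i)\le\rho f(S)$ for all $S$. Thus $\rho=1$ gives SC, and $\rho=n$ gives unrestricted SCSC.

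The oracles are arbitrary fixed functions satisfying
$$|\hat f(S)-f(S)|\le\epsilon_f+\eta f(S),\qquad|\hat g(S)-g(S)|\le\epsilon_g\qquad\text{for all }S\subseteq\Omega.\tag{1}$$

**Definition 1.** Fix $n$, $\rho\ge1$ and $\eta\in[0,1/2]$. An algorithm is *$(\alpha,\beta,\delta_f,\delta_g,N)$-resilient* if the following holds on every instance of curvature at most $\rho$. Given $\kappa$, bounds $\epsilon_f,\epsilon_g\ge0$ and oracles satisfying (1), it makes at most $N$ calls and returns $S$ with
$$\mathbb E f(S)\le\alpha f(\mathrm{OPT})+\delta_f\epsilon_f,\qquad\mathbb E g(S)\ge\beta\kappa-\delta_g\epsilon_g .$$

Taking $\eta=0$, $\epsilon_f=\epsilon_g$ and $\delta=\max\{\delta_f,\delta_g\}$ gives the inequalities of Aggarwal et al. (2026). We supply the error bounds to the algorithm, as an online reduction can. Running times count real arithmetic at unit cost.

In our algorithms, we replace $g$ by $\min\{g,\kappa\}$, clip $\hat g$ to $[0,\kappa]$, clip $\hat f$ to $[0,\infty)$, and set both oracles to zero at $\emptyset$. This preserves (1) and $\mathrm{OPT}$. It also turns a relative utility error $\eta_g$ into an additive error $\eta_g\kappa$, so (1) needs no relative term for $g$.

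## 4 Optimal Resilience Guarantees

### 4.1 Resilience Guarantee for SC and SCSC

For $L\ge1$, put
$$K=\max\{\sqrt{nL},\,24\eta nL\},\qquad\chi=\min\{\tfrac12,\,12\eta\sqrt{nL}\},\qquad\Gamma=\frac{1+2\eta}{(1-\eta)(1-\chi)} .$$
Then $\Gamma\le8$, and $\Gamma=1$ when $\eta=0$.

**Theorem 1.** *For all $L\ge1$ and $\zeta\in(0,1)$, there is a resilient algorithm with running time and $N$ polynomial in $n,L,1/\zeta$, and with*
$$\alpha=(1+\zeta)\Gamma\min\{\rho L,K\},\quad\beta=1-e^{-L}-\zeta,\quad\delta_f=121K,\quad\delta_g=2\sqrt{n/L}+2 .$$

For SC with exact costs and $\omega\le\kappa/2$, take $L=\ln(\kappa/\omega)+\frac12$ and $\zeta=\min\{\omega/(3\kappa),1/(2L)\}$. This meets the factors $(1+\ln(\kappa/\omega),\,1-\omega/\kappa)$ in expectation, with $\delta=O(\sqrt n)$. There is no restriction on the error or on the element costs.

The proof is in Appendices A and B. We describe the algorithm and its main ideas here.

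For $u\in\mathbb R^\Omega_{\ge0}$, let $R(u)$ contain each $i$ independently with probability $1-e^{-u_i}$. A capital letter denotes the extension of a set function, as in $\hat F(u)=\mathbb E\hat f(R(u))$. Differentiating gives $\partial_i\hat F(u)=\mathbb E\hat f(i\mid R(u))$, and likewise for any set function.

The algorithm seeks a positive vector $v$ and outputs $R(Lv)$. Each criterion supplies a *deficit* $\varphi(v)$ and a *cut* $d(v)$. Write $v^{-1}=(1/v_i)_i$. For the utility, define
$$a(v)=\int_0^Le^{t-L}\nabla\hat G(tv)\,dt,\qquad\kappa\,d_g(v)=a(v)+\frac{\epsilon_g}{\sqrt{nL}}\,v^{-1},$$
$$\kappa\,\varphi_g(v)=(1-e^{-L})\kappa-\big(2\sqrt{n/L}+1\big)\epsilon_g-\hat G(Lv).$$

For the cost, fix a budget $B>0$ and let $\theta=\min\{L,1/(576\eta^2n)\}$, with $1/0=\infty$. Then $K=L\sqrt{n/\theta}$ and $\chi=12\eta\sqrt{n\theta}$. Define
$$b(v)=\int_0^\theta\nabla\hat F(tv)\,dt,\qquad C=(1+2\eta)B\min\{\rho\theta,\sqrt{n\theta}\}+10\sqrt{n\theta}\,\epsilon_f,$$
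$$\sigma(v)=\sqrt\theta\Big(10\epsilon_f+12\eta\hat F(\theta v)+(1+2\eta)B\,\mathbf 1\big[\rho\theta>\sqrt{n\theta}\big]\Big),$$
$$C\,d_f(v)=-b(v)+\frac{\sigma(v)}{2\sqrt n}\,v^{-1},\qquad C\,\varphi_f(v)=(1-\chi)\hat F(\theta v)-C .$$

**Lemma 1 (Cuts).** *Consider any ground set of at most $n$ elements, any $v>0$ and any set $H$.*

(a) *If $g(H)\ge\kappa$, then $\langle d_g(v),\mathbf 1_H-v\rangle\ge\varphi_g(v)$.*

(b) *If $f(H)\le B$, then $\langle d_f(v),\mathbf 1_H-v\rangle\ge\varphi_f(v)$.*

A criterion with positive deficit therefore separates $v$ from every feasible set. Algorithm 1 follows these cuts. Its parameters $\xi,\gamma,J$ are set in Appendix B.

> **Algorithm 1: Barrier-Cut**
>
> 1. Delete every element with $\hat f(i)>(1+\eta)B+\epsilon_f$. Set $v\leftarrow\mathbf 1$.
> 2. Repeat $J$ times:
>    - Estimate all deficits and cuts at $v$ by sampling.
>    - If every estimated deficit is at most $3\zeta/4$, return $v$.
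>    - Otherwise, take the estimated cut $\tilde d$ of a criterion that fails this test. Set $v\leftarrow v+\gamma\tilde d$ and clip each coordinate to $[\xi,1]$.
> 3. Report failure.

**Absorbing errors with a barrier.** Errors in individual marginals can accumulate over all of $H$. After averaging over a random set, their sum is controlled by $\sqrt W$, where $W=\sum_{i\in H}1/v_i$. The algorithm does not know $W$. However, the term $v^{-1}$ contributes $W-n$, which offsets the error for every $H$ at once.

**Treating submodular prices as errors.** The prices of the elements of a cheap set may sum to much more than its cost. We show that they obey the same weighted quadratic bound as oracle errors, so the same barrier absorbs them.

**Using two sampling scales.** Utility errors are best suppressed by large random sets, but relative cost errors are largest on such sets. We therefore measure utility at scale $L$ and cost at a smaller scale $\theta$. Extrapolating the cost loses a factor $L/\theta$, which produces the term $\eta nL$.

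### 4.2 The Resilience Frontier

For $x\ge1$, define
$$L_x=1+x/\delta_g^2,\qquad K_x=\min\big\{x,\ \sqrt{xL_x}+\eta xL_x\big\}.$$
For a query budget $N$, put $m=n/\ln(200(N+1))$. Our lower bounds assume $m\ge10^4$, which allows $N=2^{\Omega(n)}$.

**Theorem 2.** *Fix $\beta\in[1/2,1)$, and let $\delta_g\ge4$.*

(a) *A polynomial-time algorithm is resilient with $\alpha=O(\min\{\rho L_n,K_n\})$ and $\delta_f=O(K_n)$. The constants depend only on $\beta$.*

(b) *Every $(\alpha,\beta,\delta_f,\delta_g,N)$-resilient algorithm, whatever its running time, has $\alpha=\Omega(\min\{\rho L_m,K_m\})$ and $\delta_f=\Omega(K_m)$.*

The two parts are proved in Appendices B and C. Setting $\eta=0$ gives the following.

**Corollary 1.** *Under additive errors, with $\beta$ and $\delta_g$ as in Theorem 2,*
$$\delta_f\,\delta_g=\Omega(n/\log N).$$
*This holds even for linear costs and arbitrarily large $\alpha$. For each $\delta_g\in[4,\sqrt n]$, the product $O(n)$ is attained in polynomial time. In particular, the best common parameter $\delta$ with polynomially many queries is $\tilde\Theta(\sqrt n)$.*

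### 4.3 Optimal Ratio under Relative Errors

Suppose $|\hat f-f|\le\eta_ff$ and $|\hat g-g|\le\eta_gg$ pointwise. Define
$$A(x)=\min\big\{x,\ \ \rho(1+x\eta_g^2),\ \ \sqrt x+x\eta_f+x\eta_g+x^2\eta_f\eta_g^2\big\}.$$

**Theorem 3.** *Fix $\beta\in[1/2,1)$, and let $\eta_f\le1/2$ and $\eta_g\le(1-\beta)/8$. A polynomial-time algorithm achieves $\mathbb Eg(S)\ge\beta\kappa$ and $\mathbb Ef(S)\le O(A(n))f(\mathrm{OPT})$. Every $N$-query algorithm with this utility guarantee has worst-case expected cost ratio $\Omega(A(m))$.*

For example, with unrestricted curvature, cost error $\eta_f=n^{-1/2}$ alone leaves the ratio at $\tilde\Theta(\sqrt n)$. In the presence of utility error $\eta_g=n^{-1/4}$, the same cost error raises the ratio from $\tilde\Theta(n^{3/4})$ to $\tilde\Theta(n)$.

### 4.4 Resilience Guarantee for Many Criteria

Consider costs $f_1,\dots,f_p$ with budgets $B_j>0$, and utilities $g_1,\dots,g_q$ with thresholds $\kappa_j$. Each has its own oracle and parameters. Algorithm 1 applies as written, with Step 1 performed for each cost.

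**Theorem 4.** *Let $L\ge1$ and $\zeta,\pi\in(0,1)$. Algorithm 1 runs in time polynomial in $n,p,q,L,1/\zeta,\log(1/\pi)$. With probability at least $1-\pi$, both of the following hold.*

(a) *If some set meets all budgets and thresholds, the algorithm returns a vector.*

(b) *Any returned vector $v$ satisfies, for all $j$,*
$$F_j(Lv)\le\alpha_jB_j+104K_j\epsilon_{f_j},\qquad G_j(Lv)\ge\beta\kappa_j-\delta_g\epsilon_{g_j}.$$

*Here $\alpha_j,K_j,\beta,\delta_g$ are the quantities of Theorem 1 for the corresponding criterion.*

## 5 From Mixed-Error Resilience to Online Bandit Guarantees

Let $f$ and $g$ take values in $[0,1]$. In each of $T\ge2$ rounds, the learner plays a set $S_t$ and observes a cost and a utility in $[0,1]$. Each play of $S$ gives an independent draw from a fixed distribution. We allow its means to differ from $f(S)$ and $g(S)$ by known bounds $\epsilon_f$ and $\epsilon_g$. The model of Aggarwal et al. (2026) has $\epsilon_f=\epsilon_g=0$. The regret and CCV are
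$$\mathcal R(T)=\mathbb E\sum_{t}f(S_t)-\alpha Tf(\mathrm{OPT}),\qquad\mathcal V(T)=\beta\kappa T-\mathbb E\sum_tg(S_t).$$

### 5.1 Algorithm Description

The learner runs the algorithm of Theorem 1 and then commits to its output. It answers a utility query by averaging a fixed number of plays. It answers a cost query by playing the set until either the total observed cost or the number of plays reaches a limit. This is a capped version of the stopping rule of Dagum et al. (2000).

### 5.2 Regret and CCV Analysis

**Theorem 5.** *Let $L\ge1$, $\zeta\in(0,1)$, $\alpha=(1+\zeta)\min\{\rho L,\sqrt{nL}\}$ and $\beta=1-e^{-L}-\zeta$. For some $P$ polynomial in $n,L,1/\zeta,1/\kappa$, the learner achieves*
$$\mathcal R(T)\le P\log T+O(\sqrt{nL})\,\epsilon_fT,\qquad\mathcal V(T)\le P\log T+\big(2\sqrt{n/L}+2\big)\epsilon_gT .$$

*Proof sketch.* A cost query spends only $O(\log T)$ before it stops. Its answer has a small relative error plus an additive error $O(\log T/T)$, which is the error model (1). Exploration takes a small fraction of the horizon, and the slack in $\beta$ pays for the utility lost. Appendix D gives the full proof.

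**Remark 1.** With unbiased observations, the parameters given after Theorem 1 yield $O(\log T)$ regret and CCV at the SC benchmark of Aggarwal et al. (2026), even with unknown costs. Their SCSC benchmark has $\beta=1$ and an instance-dependent $\alpha$, so it is not directly comparable. The improvement concerns $T$ only: the polynomial $P$ is large and has not been optimized.

## 6 Conclusions

We characterized the resilience of SC and SCSC and showed that errors in the two oracles necessarily compound. One algorithm, built from a separate cut for each criterion, attains the nontrivial part of the frontier.

The upper and lower bounds differ by a factor of at most $O(\log^2N)$, and we do not determine the joint dependence on $\beta$ as $\beta\to1$. Our guarantees hold in expectation. Whether deterministic algorithms can reach the same frontier remains open.

## Appendix A. Proof of the Cut Lemma

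We first bound the effect of an arbitrary error function on the gradient.

**Lemma 2.** *Let $z$ be any set function, with extension $Z$. Let $u>0$, $R=R(u)$ and $I\subseteq\Omega$. Then*
$$\Big(\sum_{i\in I}u_i\,(\partial_iZ(u))^2\Big)^{1/2}\le\mathbb E\Big[\big(\mathbb E[z(R)^2\mid R\setminus I]\big)^{1/2}\Big].$$

*Proof.* First let $I=\Omega$, and put $p_i=1-e^{-u_i}$. The variables $\psi_i=(\mathbf 1[i\in R]-p_i)/\sqrt{p_i(1-p_i)}$ are orthonormal. With $D_i=\mathbb E[z(R\cup\{i\})-z(R\setminus\{i\})]$, we have
$$\mathbb E[z(R)\psi_i]=\sqrt{p_i(1-p_i)}\,D_i,\qquad\partial_iZ(u)=(1-p_i)D_i .$$
Hence $(\mathbb E[z(R)\psi_i])^2=(e^{u_i}-1)(\partial_iZ(u))^2\ge u_i(\partial_iZ(u))^2$. Bessel's inequality gives the claim.

For general $I$, apply this case conditionally on $R\setminus I$. Then average, using convexity of the norm. ∎

The next estimate is the standard self-bounding property of submodular functions.

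**Lemma 3.** *If $f(i)\le\tau$ for all $i\in I$, and $Y=f(R(u)\cap I)$, then $(\mathbb EY^2)^{1/2}\le\mathbb EY+\tau/2$.*

*Proof.* Put $S=R(u)\cap I$. The Efron–Stein inequality (Boucheron et al., 2013) gives
$$\operatorname{Var}Y\le\mathbb E\sum_i\big(f(S)-f(S\setminus\{i\})\big)^2 .$$
Each difference lies in $[0,\tau]$, and by submodularity the differences sum to at most $f(S)$. Thus $\mathbb EY^2\le(\mathbb EY)^2+\tau\,\mathbb EY$. ∎

Fix $v$ and $H$, and let $W=\sum_{i\in H}1/v_i$. For every $\sigma\ge0$,
$$\frac{\sigma}{2\sqrt n}\langle v^{-1},\mathbf 1_H-v\rangle-\sigma\sqrt W\ \ge\ \frac{\sigma}{2\sqrt n}\big((\sqrt W-\sqrt n)^2-2n\big)\ \ge\ -\sigma\sqrt n .\tag{2}$$

**Proof of Lemma 1(a).** Monotonicity and submodularity give $\langle\nabla G(u),\mathbf 1_H\rangle\ge\kappa-G(u)$. Apply Lemma 2 to $\hat g-g$ with $I=\Omega$, and then Cauchy–Schwarz. For $t>0$, this gives
$$\langle\nabla\hat G(tv),\mathbf 1_H\rangle\ge\kappa-\epsilon_g-\hat G(tv)-\epsilon_g\sqrt{W/t}.$$
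Subtract $\langle\nabla\hat G(tv),v\rangle=\frac d{dt}\hat G(tv)$, multiply by $e^{t-L}$, and integrate over $[0,L]$. Since $\hat G(0)=0$,
$$\langle a(v),\mathbf 1_H-v\rangle\ge(1-e^{-L})\kappa-\epsilon_g-\hat G(Lv)-\epsilon_g\sqrt W\int_0^L\frac{e^{t-L}}{\sqrt t}\,dt .$$
The factor $e^{t-L}$ increases and $t^{-1/2}$ decreases. By Chebyshev's integral inequality, the integral is at most $\frac1L\cdot1\cdot2\sqrt L=2/\sqrt L$. Now apply (2) with $\sigma=2\epsilon_g/\sqrt L$. ∎

**Proof of Lemma 1(b).** Write $\epsilon=\epsilon_f$, $\Phi=F(\theta v)$, $\hat\Phi=\hat F(\theta v)$ and $z=\hat f-f$. By (1),
$$\Phi\le\frac{\hat\Phi+\epsilon}{1-\eta},\qquad\text{and hence}\qquad2(2\epsilon+3\eta\Phi)\le10\epsilon+12\eta\hat\Phi .\tag{3}$$

**1. True prices.** Let $b_i^\circ=\int_0^\theta\partial_iF(tv)\,dt$. Then $0\le b_i^\circ\le\theta f(i)$, so $\sum_{i\in H}b_i^\circ\le\rho\theta B$.

Let $v_H$ equal $v$ on $H$ and zero elsewhere. Marginals of $f$ decrease as the set grows, so
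$$\sum_{i\in H}v_ib_i^\circ\le\int_0^\theta\langle\nabla F(tv_H),v_H\rangle\,dt=F(\theta v_H)\le f(H)\le B .$$
For $i\in H$ we also have $b_i^\circ\le\theta B$. Therefore $\sum_{i\in H}v_i(b_i^\circ)^2\le\theta B^2$. Together with Cauchy–Schwarz, these bounds give
$$\sum_{i\in H}b_i^\circ\le\min\big\{\rho\theta B,\ B\sqrt{\theta W}\big\}.\tag{4}$$

**2. Errors on cheap elements.** For $\tau\ge0$, let $I=\{i:f(i)\le\tau\}$. Subadditivity gives
$$|z(R)|\le\epsilon+\eta f(R\setminus I)+\eta f(R\cap I).$$
For $R=R(tv)$ with $0<t\le\theta$, both $f(R\setminus I)$ and $f(R\cap I)$ have mean at most $\Phi$. By Lemma 3 and Minkowski's inequality, the right side of Lemma 2 is at most $\epsilon+\eta(2\Phi+\tau/2)$. Cauchy–Schwarz and integration then give
$$\int_0^\theta\sum_{i\in H\cap I}|\partial_iZ(tv)|\,dt\le2\sqrt{\theta W}\,\big(\epsilon+2\eta\Phi+\eta\tau/2\big).\tag{5}$$

**3. The case $\rho\theta>\sqrt{n\theta}$.** Take $\tau=B$, so that $H\subseteq I$. By (3), (4) and (5),
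$$\langle b(v),\mathbf 1_H\rangle\le\sqrt{\theta W}\big((1+\eta)B+2\epsilon+4\eta\Phi\big)\le\sigma(v)\sqrt W .$$

**4. The case $\rho\theta\le\sqrt{n\theta}$.** Take $\tau=2\Phi+2\epsilon/\eta$. If $\eta=0$, instead take $\tau$ large enough that $I=\Omega$. In either case, the right side of (5) is at most $2\sqrt{\theta W}(2\epsilon+3\eta\Phi)$, which is at most $\sigma(v)\sqrt W$ by (3).

For $i\notin I$, (1) directly gives
$$|\partial_iZ(tv)|\le2\epsilon+\eta(2\Phi+f(i))=\eta\tau+\eta f(i)\le2\eta f(i).$$
Summing over $H\setminus I$, integrating and using (4), we obtain
$$\langle b(v),\mathbf 1_H\rangle\le(1+2\eta)\rho\theta B+\sigma(v)\sqrt W .$$

**5. Adding the barrier.** We have $\langle b(v),v\rangle=\hat\Phi$. In both cases, (2) with $\sigma=\sigma(v)$ yields
$$\langle C\,d_f(v),\mathbf 1_H-v\rangle\ge\hat\Phi-(1+2\eta)B\min\{\rho\theta,\sqrt{n\theta}\}-\sqrt{n\theta}\,(10\epsilon+12\eta\hat\Phi).$$
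The right side equals $(1-\chi)\hat\Phi-C$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Proof of Theorem 4

We omit the index of the criterion. A utility with $\epsilon_g>\kappa$ can be dropped, since its guarantee is vacuous.

**1. Boundedness.** Step 1 of the algorithm deletes no element of a set $H$ with $f(H)\le B$. Every surviving element has $f(i)\le3B+4\epsilon_f$. Thus every surviving set $S$ satisfies
$$f(S)\le4n(B+\epsilon_f),\qquad0\le\hat f(S)\le7n(B+\epsilon_f).\tag{6}$$
Since $\theta\ge1/(144n)$, we also have $C\ge(B+\epsilon_f)/(144n)$. It follows that every cut has the form $y+wv^{-1}$ with $\|y\|_\infty\le D$ and $0\le w\le D$, for a fixed $D=O(n^2L)$ with $D\ge1$. Set
$$\xi=\frac{\zeta}{8nD},\qquad M=\frac{3\sqrt nD}{\xi},\qquad\gamma=\frac{\zeta}{4M^2},\qquad J=\Big\lfloor\frac{16nM^2}{\zeta^2}\Big\rfloor+1 .$$

**2. Estimation.** Each deficit and each coordinate of a cut is the mean of a random variable with polynomially bounded range. This variable can be sampled with $O(1)$ oracle calls, by drawing $t$ where needed and then the random sets.

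We estimate deficits within $\zeta/4$ and cut coordinates within $\zeta/(8n)$. By Hoeffding's inequality, polynomially many fresh samples per iteration make all estimates accurate with probability at least $1-\pi$. Assume this event. Then $\|\tilde d\|_2\le M$.

**3. Termination.** Let $H$ meet all criteria, and let $v^*$ equal $1$ on $H$ and $\xi$ elsewhere. At any update, the chosen criterion has true deficit above $\zeta/2$. Lemma 1 gives
$$\langle\tilde d,v^*-v\rangle\ge\zeta/2-\xi nD-\zeta/8=\zeta/4 .$$
Clipping cannot increase the distance to $v^*$. Each update therefore reduces $\|v-v^*\|_2^2$ by at least $\gamma\zeta/2-\gamma^2M^2=\zeta^2/(16M^2)$. This quantity starts at no more than $n$, so fewer than $J$ updates occur. This proves (a).

**4. Quality.** A returned vector has all true deficits at most $\zeta$. For a utility, the bound in (b) follows from $G\ge\hat G-\epsilon_g$.

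For a cost, we have $\hat F(\theta v)\le(1+\zeta)C/(1-\chi)$. The function $t\mapsto F(tv)$ is concave and vanishes at zero. By (3),
$$F(Lv)\le\frac L\theta F(\theta v)\le\frac{L}{\theta(1-\eta)}\Big(\frac{(1+\zeta)C}{1-\chi}+\epsilon_f\Big).$$
Here $LC/\theta=(1+2\eta)B\min\{\rho L,K\}+10K\epsilon_f$, and $L/\theta=K/\sqrt{n\theta}\le12K$. Hence $F(Lv)\le\alpha B+(80+24)K\epsilon_f$. ∎

### B.2 Proof of Theorem 1

Write $f^*=f(\mathrm{OPT})$. Sort the elements by $\hat f(i)$, and let $\Omega_0$ be the shortest prefix with $\hat g(\Omega_0)\ge\kappa-\epsilon_g$. Put $r=\epsilon_f+\max_{i\in\Omega_0}\hat f(i)$, where an empty maximum is zero.

Every prefix containing $\mathrm{OPT}$ passes this test, so $r\le2(f^*+\epsilon_f)$. Moreover,
$$f(\Omega_0)\le2nr\le4n(f^*+\epsilon_f),\qquad g(\Omega_0)\ge\kappa-2\epsilon_g .\tag{7}$$

If $r=0$, return $\Omega_0$. Otherwise let $\Delta=\zeta r/2$, and run Algorithm 1 for $B=\Delta,2\Delta,\dots,\lceil4n/\zeta\rceil\Delta$, with total failure probability at most $\zeta/(32n^2)$. Output $R(Lv)$ for the first returned vector $v$. If no vector is returned, output $\Omega_0$.

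Suppose all estimates are accurate. There are two cases.

- If a vector is returned, Theorem 4(a) shows that its budget is at most $f^*+\Delta\le f^*+\zeta(f^*+\epsilon_f)$. Theorem 4(b) then bounds its cost and utility.
- If no vector is returned, then $f^*>2nr$. By (7), $\Omega_0$ meets both guarantees.

Even with inaccurate estimates, $B\le3nr$, so (6) and (7) bound the output cost by $32n^2(f^*+\epsilon_f)$. Failures therefore add at most $\zeta(f^*+\epsilon_f)$ to the expected cost and remove at most $\zeta\kappa$ from the utility bound. Altogether,
$$\mathbb Ef(S)\le(1+\zeta)^3\Gamma\min\{\rho L,K\}f^*+121K\epsilon_f,\qquad\mathbb Eg(S)\ge(1-e^{-L}-2\zeta)\kappa-\delta_g\epsilon_g .$$
Replacing $\zeta$ by $\zeta/7$ completes the proof. ∎

### B.3 Proof of Theorem 2(a)

Take $\zeta=(1-\beta)/2$ and $L=\ln(1/\zeta)+16n/\delta_g^2=O(L_n)$. Theorem 1 then gives the required utility guarantee. If $K_n<n$, it also gives the required $\alpha$ and $\delta_f$.

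If $K_n=n$ and $\rho L_n\ge n$, return $\Omega_0$ and use (7).

If $K_n=n$ and $\rho L_n<n$, define known linear costs $c_i=\max\{\hat f(i)-\epsilon_f,0\}$. By (1),
$$c(\mathrm{OPT})\le\tfrac32\rho f^*,\qquad f(S)\le2c(S)+4n\epsilon_f\quad\text{for all }S.$$
Apply Theorem 1 to the exact linear cost $c$. This gives $\alpha=O(\rho L)$ and $\delta_f=4n$. ∎

### B.4 Upper Bound in Theorem 3

Let $\omega=1-\beta$. After truncation, (1) holds with $\epsilon_f=0$, $\eta=\eta_f$ and $\epsilon_g=\eta_g\kappa$. Apply Theorem 1 with
$$\zeta=\omega/4,\qquad L=\ln(4/\omega)+64n\eta_g^2/\omega^2 .$$
Each of $e^{-L}$, $\zeta$, $2\sqrt{n/L}\,\eta_g$ and $2\eta_g$ is at most $\omega/4$, so $\mathbb Eg(S)\ge\beta\kappa$.

Since $L=O(1+n\eta_g^2)$, the ratio $O(\min\{\rho L,\sqrt{nL}+\eta_fnL\})$ gives the last two terms of $A(n)$. When the first term is the smallest, return $\Omega_0$ and use (7). ∎

## Appendix C. Proofs of the Lower Bounds

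We use Bernstein's inequality in the following form. If $X$ is a sum of independent $[0,1]$ variables and $\mu=\mathbb EX$, then for every $\ell>0$,
$$\Pr\big[|X-\mu|>\sqrt{2\mu\ell}+\ell\big]\le2e^{-\ell}.\tag{8}$$
It also holds for sampling without replacement, whose moment generating function is dominated by that of sampling with replacement (Hoeffding, 1963, Theorem 4).

### C.1 The Hidden Set

Let $\ell=\ln(200(N+1))$, so that $m=n/\ell$. Fix an integer $L$ with $1\le L\le m/10^4$. Put
$$K^\circ=\min\{m,\sqrt{mL}+\eta mL\},\qquad k_1=\big\lceil\sqrt{n\ell/L}\,\big\rceil,\qquad k_2=\lfloor n/(2L)\rfloor .$$
Then $k_1\le2\sqrt{n\ell/L}\le n/(4L)\le k_2$.

For an integer $k\in[k_1,k_2]$, let $H$ be a uniformly random set of size $k$, and put $s_0=Lk\le n/2$. For a set $S$, write
$$s=|S|,\qquad X=|S\cap H|,\qquad\mu=sk/n .$$
Call $S$ *typical* if $|X-\mu|\le\sqrt{2\mu\ell}+\ell$. A typical set has $X\le2\mu+2\ell$.

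Each function below comes with a *reference* that depends only on $s$. Its oracle returns the reference on typical sets and the true value on all other sets.

### C.2 A Utility That Forces Overbuying

Let $\kappa=1$, and write $x_+=\max\{x,0\}$. Define
$$U(S)=(1-s/s_0)_+\,(1-X/k),\qquad g(S)=\tfrac14\mathbf 1[S\ne\emptyset]+\tfrac34\big(1-U(S)\big).$$
When $L=1$, omit the factor $1-X/k$. In both cases, $g(H)=1$.

The two factors $U_1,U_2$ of $U$ are nonnegative, nonincreasing and supermodular. For $i\notin S$,
$$-U(i\mid S)=\big(-U_1(i\mid S)\big)U_2(S)+U_1(S\cup\{i\})\big(-U_2(i\mid S)\big).$$
This is nonnegative and nonincreasing in $S$. Hence $g$ is monotone and submodular.

The reference replaces $X$ by $\mu$. It is exact if $L=1$ or $s\ge s_0$. Otherwise $\mu\le Lk^2/n$, and its error on a typical set is at most
$$\frac34\cdot\frac{\sqrt{2\mu\ell}+\ell}{k}\le\frac34(\sqrt2+1)\sqrt{L/m}\le2\sqrt{L/m}.$$
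We therefore set $\epsilon_g=2\sqrt{L/m}\le0.02$ when $L\ge2$, and $\epsilon_g=0$ when $L=1$. Since $g\ge1/4$ on nonempty sets, the oracle also has relative error at most $4\epsilon_g$.

**Lemma 4.** *Pair this utility with any cost oracle of the form described in C.1. Suppose an $N$-query algorithm has $\mathbb Eg(S)\ge0.45$ for every $H$. With probability at least $1/30$ over $H$ and the algorithm, its output is typical and has size at least $s_0/8$.*

*Proof.* Run the algorithm on the two references. Its queries and output are independent of $H$. By (8), all of them are typical with probability at least $1-2(N+1)e^{-\ell}=0.99$. On this event, the actual run with the same random choices is identical.

A typical set with $s<s_0/8$ has $s/n\le1/16$, so
$$g(S)\le1-\tfrac34\cdot\tfrac78\cdot\tfrac{15}{16}+0.02\le0.405 .$$
Since $g\le1$, the probability in the statement is at least $0.45-0.405-0.01>1/30$. ∎

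### C.3 A Cost That Forces a Large Ratio

Take $k=\min\{k_2,\max\{k_1,\lfloor\eta n/4\rfloor\}\}$. Then
$$s_0/\ell\ge\min\big\{m/4,\ \max\{\sqrt{mL},\eta mL/8\}\big\}\ge K^\circ/9 .$$
Define
$$f_0(S)=\min\big\{s_0,\ |S\setminus H|+\min\{X,10\ell\}\big\},\qquad f(S)=(1-1/\rho)f_0(S)+s/\rho .$$
The function $f$ is monotone and submodular. It has $f(i)=1$ and $f(S)\ge s/\rho$, so its curvature is at most $\rho$. Its reference replaces $f_0(S)$ by $\min\{s_0,s\}$.

For typical $S$, we have $f_0(S)\ge\min\{s_0,h(s)\}$, where
$$h(s)=s-(2sk/n-8\ell)_+ .$$
The function $h$ is nondecreasing, because $2k\le n$. For $s\le s_0$, one of two cases applies:

- If $k\le\eta n/4$, then $2sk/n\le\eta s/2$.
- Otherwise $k=k_1$, and $2sk/n\le2Lk_1^2/n\le8\ell$.

In both cases $h(s)\ge(1-\eta/2)s$. Every typical set therefore satisfies
$$(1-\eta/2)\min\{s_0,s\}\le f_0(S)\le\min\{s_0,s\}.$$
Since $1/(1-\eta/2)\le1+\eta$, the oracle satisfies (1) with $\epsilon_f=0$.

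Under the hypothesis of Lemma 4, the expected output cost is $\Omega(s_0)$. On the other hand, $f(\mathrm{OPT})\le f(H)\le10\ell+k/\rho$. Hence
$$\alpha=\Omega\Big(\frac{s_0}{10\ell+k/\rho}\Big)=\Omega\big(\min\{K^\circ,\rho L\}\big).\tag{9}$$

### C.4 A Linear Cost That Forces a Large Additive Loss

Take $k=k_2$ and $f(S)=|S\setminus H|=s-X$, with reference $s-\mu$. Then $f(\mathrm{OPT})=0$.

Let $Y=|X-\mu|$. Since $\mu\le s/(2L)$, a typical set satisfies
$$Y\le\sqrt{s\ell/L}+\ell\le\sqrt{n\ell/L}+\ell,\qquad f(S)\ge s/2-Y .$$
If $\eta>0$, the arithmetic–geometric mean inequality also gives
$$Y\le\frac{\eta s}4+\frac{\ell}{\eta L}+\ell\le\frac\eta2\big(f(S)+Y\big)+\frac{\ell}{\eta L}+\ell .$$
Rearranging gives $Y\le\eta f(S)+2\ell/(\eta L)+2\ell$. Thus (1) holds with
$$\epsilon_f=2\ell+\min\Big\{\sqrt{n\ell/L},\ \frac{2\ell}{\eta L}\Big\}=O(n/K^\circ).$$

A typical set of size at least $s_0/8$ has $s\ge n/32\ge25\ell$. Its cost is at least $s/2-\sqrt{s\ell}-\ell\ge s/4$. Under the hypothesis of Lemma 4, the expected output cost is therefore $\Omega(n)$. Since $f(\mathrm{OPT})=0$,
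$$\delta_f=\Omega(n/\epsilon_f)=\Omega(K^\circ).\tag{10}$$

### C.5 Completing Theorems 2 and 3

For Theorem 2(b), choose $L=\max\{1,\lfloor m/(10^4\delta_g^2)\rfloor\}=\Theta(L_m)$. Then $\delta_g\epsilon_g\le0.02$, so a resilient algorithm has $\mathbb Eg(S)\ge0.48$. Lemma 4 applies, and $K^\circ=\Theta(K_m)$. Equations (9) and (10) give the result.

For Theorem 3, take $\eta=\eta_f$ and $L=\max\{1,\lfloor m\eta_g^2/10^4\rfloor\}=\Theta(1+m\eta_g^2)$. The utility oracle has relative error at most $4\epsilon_g\le\eta_g$. The cost oracle of C.3 has relative error at most $\eta_f$. Equation (9) now reads $\alpha=\Omega(A(m))$. ∎

## Appendix D. Proof of Theorem 5

Apply Theorem 1 with accuracy $\zeta'=\zeta/4$ and relative error $\eta=\zeta'/(24\sqrt{nL})$. Then $K=\sqrt{nL}$ and $\Gamma\le1+\zeta'$, so its cost factor is at most $\alpha$. Let $N,\delta_f,\delta_g$ be its other parameters, and put
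$$\Lambda=\ln(2NT^2),\quad Q=\frac{2\Lambda}\eta,\quad M_f=\frac{5Q}\eta,\quad T_0=\Big\lceil\frac{\zeta'T}N\Big\rceil,\quad M_g=\Big\lceil\Lambda\Big(\frac{\delta_g}{\zeta'\kappa}\Big)^2\Big\rceil .$$

A utility query uses $M_g$ plays. A cost query stops when its total observed cost reaches $M_f$, or after $T_0$ plays. Both return the empirical mean, and repeated queries reuse the stored answer.

Exploration takes at most $T_1=N(T_0+M_g)\le\zeta'T+N(1+M_g)$ rounds. If $T_1\ge T$, then $T\le2N(1+M_g)$ and both bounds hold trivially. Otherwise, pad exploration to exactly $T_1$ rounds by playing $\emptyset$, and then commit.

**1. Accuracy.** Consider a cost query with observation mean $\mu$, and let $Y_j$ be the sum of its first $j$ observations. By (8), with probability at least $1-1/(NT)$,
$$|Y_j-j\mu|\le\sqrt{2j\mu\Lambda}+\Lambda\le\tfrac\eta2j\mu+Q\qquad\text{for all }j\le T_0 .$$

If the query stops with $Y_j\ge M_f$, then $2j\mu\ge M_f-Q\ge4Q/\eta$. Thus $Q\le\eta j\mu/2$, and the answer is within $\eta\mu$ of $\mu$. Otherwise $j=T_0$, and the answer is within $\eta\mu+Q/T_0$ of $\mu$.

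By Hoeffding's inequality, a utility answer is within $\zeta'\kappa/\delta_g$ of its mean with the same probability. Each answer therefore satisfies (1), except with probability $1/(NT)$, for the additive bounds
$$\epsilon_f'=2\epsilon_f+Q/T_0,\qquad\epsilon_g'=\epsilon_g+\zeta'\kappa/\delta_g .$$
We give these bounds to the offline algorithm.

**2. Coupling with a valid oracle.** We use a coupling of the kind in Aggarwal (2026). Draw the samples for all possible queries in advance, and replace each inaccurate answer by the true value. This defines a valid oracle pair that is independent of the offline algorithm's randomness, so Theorem 1 applies to it.

The actual run differs only if it receives an inaccurate answer, which has probability at most $1/T$. Hence the committed set $S$ satisfies
$$\mathbb Ef(S)\le\alpha f(\mathrm{OPT})+\delta_f\epsilon_f'+\frac1T,\qquad\mathbb Eg(S)\ge(1-e^{-L}-2\zeta')\kappa-\delta_g\epsilon_g-\frac1T .$$

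**3. Regret.** A cost query observes total cost at most $M_f+1$. By optional stopping, the observation means of its plays also sum to at most $M_f+1$ in expectation. The expected true cost of exploration is therefore at most $N(M_f+1+M_g)+\epsilon_fT$. Since $T/T_0\le N/\zeta'$,
$$\mathcal R(T)\le N(M_f+1+M_g)+\delta_fNQ/\zeta'+1+(2\delta_f+1)\epsilon_fT .$$

**4. CCV.** Utilities during exploration are nonnegative. Using $T_1\le\zeta'T+N(1+M_g)$ and $\kappa\le1$,
$$\mathbb E\sum_tg(S_t)\ge(1-e^{-L}-3\zeta')\kappa T-\delta_g\epsilon_gT-N(1+M_g)-1 .$$
As $3\zeta'\le\zeta$, this gives $\mathcal V(T)\le N(1+M_g)+1+\delta_g\epsilon_gT$.

Finally, $N$ is polynomial in $n,L,1/\zeta$. Each of $Q$, $M_f$ and $M_g$ is at most $\log T$ times a polynomial in $n,L,1/\zeta,1/\kappa$. Both claimed bounds follow. ∎
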